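# Teaching Learners that Change One Label at a Time: The Price of Avoiding Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the teaching model of Balbach and Zeugmann a learner may move only to a neighbor of its current hypothesis, so it can be caught in a local minimum. We let neighbors differ on a single instance and ask how far a concept class must be enlarged until each of its concepts can be taught from every initial hypothesis. The added hypotheses need not be teachable themselves. The enlargement is measured by its VC dimension.

For a class of VC dimension $d\ge1$ over $n$ instances, dimension $O(d\log(2n/d))$ suffices. This is optimal in the worst case whenever $d\ge300\log\log n$. Our main result is that no bound in terms of $d$ alone exists, even if only the worst local minima are to be removed. For all $k$ and $0<\eta<1$ we construct a finite class of VC dimension at most 3 with the following property. Every superclass of VC dimension below $k$ has, for some target in the class, a local minimum that misclassifies at least a fraction $1-\eta$ of all instances.

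We also obtain a single class of finite languages, of VC dimension at most 3, for which regress is necessary. It can be taught from every initial hypothesis with mind changes of bounded size in a space of finite VC dimension, but only if the learners sometimes give up correct classifications.

## 1. Introduction

Models of teaching differ mainly in what they assume about the learner. In the teaching dimension model [10, 15] the learner is merely consistent. Later models equip it with preferences, which may depend on its current hypothesis [6]. For suitable preferences, the number of examples needed for a finite class is bounded in terms of its VC dimension $d$. The bound is $O(d^2)$ for fixed preferences [11], and $O(d)$ for preferences that depend on the current hypothesis and the version space [12]. All these learners can jump arbitrarily far.

Balbach and Zeugmann [2] forbid such jumps. Their learners perform a local search in a neighborhood graph, and teaching may be impossible. Since arbitrary graphs produce a great variety of effects, they ask for natural ones, in which distance in the graph is related to the number of errors. The closest such relation is obtained when neighbors differ on one instance. They use this graph for the class of all finite languages.

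For most classes this graph has local minima or is even disconnected. The obvious remedy is to add intermediate hypotheses. Adding all subsets of the instance space works, but leaves a hypothesis space that does not generalize. We therefore ask how large the VC dimension of a hypothesis space without bad local minima has to be.

The closest earlier work concerns embeddings into classes with much more structure. Embedding a class of VC dimension 2 over $n$ instances into halfspaces can require dimension $n^{1/2-o(1)}$ [1]. Embedding a class of VC dimension $d$ into an extremal class can require dimension $2^d-1$ [5]. In an extremal class every member can be reached from every other one along a shortest path, and the proof in [5] uses its higher connectivity as well. In our problem only the original concepts are targets, and neither lower bound applies.

In this paper we prove three results.

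1. Over $n$ instances the worst-case dimension is $O(d\log(2n/d))$, and this is tight for $300\log\log n\le d\le n$ (Theorems 2 and 4).
2. The dimension is unbounded already for $d=3$. This remains true if we only demand one improving step from the hypotheses that misclassify at least 99 percent of the instances (Theorem 5).
3. For one class of finite languages, teaching from every initial hypothesis with bounded mind changes and finite VC dimension is possible, but not without regress (Theorem 10 and Fact 11).

The lower bounds hold for every hypothesis space, whether or not the teacher receives feedback. They are proved by repeatedly changing the target while the learner is still on its way.

## 2. Preliminaries

Concepts are subsets of an instance space $X$ and are identified with their characteristic functions. We write $\triangle$ for symmetric difference, $|A|$ for cardinality, and $\log$ for the binary logarithm. The *trace* of $c$ on $Y\subseteq X$ is $c\cap Y$. A class *shatters* $Y$ if every subset of $Y$ is a trace, and $\mathrm{VC}(\mathcal C)$ is the supremum of the sizes of the sets shattered by $\mathcal C$.

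By Sauer's lemma [14], a class of VC dimension at most $d$ has at most $\Phi_d(m)=\sum_{i\le d}\binom mi$ traces on $m$ instances. We use $\Phi_d(m)\le(em/d)^d$ for $1\le d\le m$, and
$$\Phi_d(m)\le2^d\sum_i\binom mi2^{-i}=2^d(3/2)^m. \tag{1}$$

A *hypothesis space* for $\mathcal C$ is a class $\mathcal H\supseteq\mathcal C$, given by a set $R$ of representations. For a relation $\nu\subseteq R\times R$, the neighborhood of $r$ consists of $r$ and all $s$ with $(r,s)\in\nu$. The following learners are those of [2].

DEFINITION 1. *A $\nu$-learner starts with some $h_0\in R$ and receives labeled examples one at a time. If its hypothesis agrees with the new example, it keeps it. Otherwise it chooses a member of its neighborhood with the fewest errors on the set of all examples received.*

Ties may be broken arbitrarily. We call a learner *lazy* if it keeps its hypothesis whenever this is one of the best choices.

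A teacher presents examples labeled by the target. It has *feedback* if it sees the hypotheses. It teaches *finitely without feedback* if one finite sequence of examples works for all $\nu$-learners.

DEFINITION 2. *$\mathcal C$ is* teachable from everywhere *in $(R,\nu)$ if for all $h_0\in R$ and $c\in\mathcal C$ some teacher, who knows $h_0$, leads every $\nu$-learner from $h_0$ to a representation of $c$.*

We call $\nu$ *$b$-local* if neighbors differ on at most $b$ instances. By $\nu_1$ we denote the relation on $R=\mathcal H$ that contains all pairs differing on at most one instance.

DEFINITION 3. *A* $b$-step *from $h\in\mathcal H$ toward $c$ leads to an $h'\in\mathcal H$ with $\emptyset\ne h\triangle h'\subseteq h\triangle c$ and $|h\triangle h'|\le b$. If $h\ne c$ and no such step exists, then $h$ is* $b$-stuck *for $c$. A hypothesis space $\mathcal H$ is* gradual *for $\mathcal C$ if no $h\in\mathcal H$ is 1-stuck for any $c\in\mathcal C$.*

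Thus the 1-stuck hypotheses are the local minima of the error $|h\triangle c|$ other than the target.

THEOREM 1. *Let $X$ be finite and $\mathcal C\subseteq\mathcal H$. The following are equivalent:*

(1) *$\mathcal H$ is gradual for $\mathcal C$.*

(2) *$\mathcal C$ is teachable from everywhere in $(\mathcal H,\nu_1)$, finitely and without feedback, with $|h_0\triangle c|$ examples.*

(3) *$\mathcal C$ is teachable from everywhere with feedback, for some representation of $\mathcal H$ and some 1-local relation.*

*Proof.* Assume (1). If the current hypothesis $h\neq c$ is consistent with all earlier examples, the teacher presents an $x\in h\triangle c$ with $h\triangle\{x\}\in\mathcal H$. Then $h\triangle\{x\}$ is the only consistent neighbor, and all learners move there. This gives (2), which implies (3).

Under a 1-local relation a lazy learner moves only by correcting a single instance. Hence it never leaves a 1-stuck hypothesis, and (3) implies (1). ∎

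Let $\Gamma(d,n)$ be the least $D$ such that every class of VC dimension at most $d$ over $n$ instances has a gradual hypothesis space of VC dimension at most $D$. Taking traces on $Y\subseteq X$ preserves graduality, since one can follow steps toward the target until an instance of $Y$ changes. Hence $\Gamma$ is nondecreasing in $n$.

## 3. Teaching over Finite Instance Spaces

For the upper bound we assemble each hypothesis from logarithmically many concepts and always overwrite the smallest piece first. The bookkeeping resembles the logarithmic method for data structures [4].

THEOREM 2. *For $1\le d\le n$ we have $\Gamma(d,n)\le3(d+1)(\lceil\log(n/d)\rceil+1)$.*

*Proof.* Split $X$ recursively into two parts whose sizes differ by at most one, down to singletons. For each node $I$ of the resulting tree we define a class $\mathcal H(I)$ over $I$. For a leaf it consists of the traces of $\mathcal C$. Otherwise it consists of the sets that are a trace of $\mathcal C$ on one child of $I$ and a member of $\mathcal H(I')$ on the other child $I'$. By induction, $\mathcal H(I)$ contains all traces of $\mathcal C$ on $I$.

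We show by induction that $\mathcal H(I)$ is gradual for these traces. This is clear for leaves. Let $h\in\mathcal H(I)$ differ from $c$ on $I$, where $h\cap I'\in\mathcal H(I')$ and $h\cap I''$ is a trace of $\mathcal C$. If $h$ differs from $c$ on $I'$, take a step within $\mathcal H(I')$. Otherwise $h\cap I'$ is a trace of $\mathcal C$ and $h\cap I''\in\mathcal H(I'')$, so take a step within $\mathcal H(I'')$.

Let $L=\lceil\log(n/d)\rceil$. Unfolding the definition $L$ times, or until a leaf is reached, assigns one of at most $2^L$ paths to each $h\in\mathcal H(X)$. The path partitions $X$ into at most $L+1$ blocks. The last block has at most $d$ instances, and on each other block $h$ is a trace of $\mathcal C$. If $m$ instances are shattered, applying inequality (1) to each block gives
$$2^m\le2^L\,2^{d(L+1)}(3/2)^m.$$
Since $\log(4/3)>1/3$, the bound follows. ∎

The matching lower bound uses concepts of the form $g\triangle S$. The set $g$ comes from a small family of dense sets, and $S$ from a large family of sparse sets.

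FACT 3. *Let $m\ge25$ and let $k$ exceed a suitable absolute constant. Put $|X|=n_0=m2^{16k}$ and $w=m2^{12k-1}$. There are indexed families $G$ of $100k^2$ sets and $\mathcal S$ of $2^{mk}$ sets such that:*

(a) *For all $h,P\subseteq X$ with $|P|\ge w$, fewer than $100k$ members of $G$ agree with $h$ on more than three quarters of $P$.*

(b) *$|S|\le w$ and $|S\cap S'|\le m2^{6k+1}$ for distinct members $S,S'$ of $\mathcal S$.*

(c) *If $|A|\ge w$, fewer than $2^{10k}$ members $S$ of $\mathcal S$ have $|S\cap A|\le km2^{6k+1}$.*

(d) *$\mathrm{VC}(\mathcal S)<2m$.*

*Proof.* Put each instance independently into each member of $G$ with probability $1/2$, and into each member of $\mathcal S$ with probability $2^{-5k}$. We use the standard Chernoff and Hoeffding bounds.

(a) A member of $G$ agrees with a fixed labeling of $p$ instances on more than $3p/4$ of them with probability at most $e^{-p/8}$. For $p\ge w$ there are at most $(2en_0/p)^p\le e^{6kp}$ labeled sets of size $p$. So the failure probability is at most $2^{100k^2}\sum_{p\ge w}e^{-6kp}$.

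(b) The expected sizes are $m2^{11k}$ and $m2^{6k}$. Some size exceeds twice its mean with probability at most $2^{2mk}\exp(-m2^{6k}/3)$.

(c) The mean of $|S\cap A|$ is at least $m2^{7k-1}$, which is more than twice the stated bound. So the failure probability is at most
$$2^{n_0}\bigl(2^{mk}\exp(-m2^{7k-4})\bigr)^{2^{10k}}.$$

(d) If $2m$ instances are shattered, at least $2^{2m-1}$ members contain $m$ or more of them. So the failure probability is at most
$$n_0^{2m}\bigl(2^{mk}\,2^{2m}\,2^{-5km}\bigr)^{2^{2m-1}}.$$

All four bounds tend to zero as $k$ grows, uniformly in $m$. ∎

THEOREM 4. *For $n\ge4$ and $300\log\log n\le d\le n$ we have $\Gamma(d,n)=\Theta(d\log(2n/d))$, with absolute implied constants.*

*Proof.* The upper bound is Theorem 2. Put $m=\lfloor d/12\rfloor$ and $k=\lfloor\log(n/d)/16\rfloor$. If $k$ is below an absolute constant, the trivial bound $\Gamma(d,n)\ge d$ suffices. Otherwise take the $n_0\le n$ instances of Fact 3 and let
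$$\mathcal C=\{g\triangle S\mid g\in G,\ S\in\mathcal S\}.$$
By inequality (1), $\mathrm{VC}(\mathcal C)\le3(2m+\log(100k^2))\le d$.

Let $\mathcal H$ be gradual for $\mathcal C$. Fix $h_0\in\mathcal H$, and fix a 1-step for every pair of a hypothesis and a different target. Put $w_t=n_0/16^t$, so that $w=w_k/2$.

Given distinct members $S_1,\dots,S_k$ of $\mathcal S$, we play $k$ rounds. After round $t$ we maintain sets $P_1,\dots,P_t$, each of size at least $w_t/2$. Round $t$ is as follows.

1. Choose the first $g_t\in G$ that disagrees with $h_{t-1}$ on at least a quarter of each of $X,P_1,\dots,P_{t-1}$. It exists by (a).
2. Take $w_t$ steps from $h_{t-1}$ toward $c_t=g_t\triangle S_t$. This is possible because $|h_{t-1}\triangle c_t|\ge n_0/4-w\ge w_t$. Call the result $h_t$ and put $B_t=h_{t-1}\triangle h_t$.
3. In each old $P_i$ keep only the instances outside $B_t$ on which $g_t$ disagrees with $h_{t-1}$. At least $w_{t-1}/8-w_t=w_t$ remain. Put $P_t=B_t\setminus S_t$, which has size at least $w_t/2$ by (b).

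We show that $h_k$ almost determines $S_1,\dots,S_k$. Let
$$A_t=\{x\mid h_{t-1}(x)\ne g_t(x)=h_k(x),\ \text{and } g_j(x)\ne g_t(x)\text{ for all }j>t\}.$$
This set contains the final $P_t$, so $|A_t|\ge w$.

Suppose some $x\in A_t\cap S_t$ lies in no $S_j$ with $j>t$. Then $c_j(x)=h_{t-1}(x)$ for all $j\ge t$. No step changes $x$ from round $t$ on, which contradicts $h_k(x)\ne h_{t-1}(x)$. Hence (b) gives $|A_t\cap S_t|\le km2^{6k+1}$.

Now fix $h_k$ and $g_1,\dots,g_k$. The sets $S_1,\dots,S_{t-1}$ determine $h_{t-1}$ and therefore $A_t$. By (c), fewer than $2^{10k}$ possibilities remain for $S_t$. Counting all sequences yields
$$|\mathcal H|\,(100k^2)^k\,2^{10k^2}\ge2^{(mk-1)k},$$
so $|\mathcal H|\ge2^{mk^2/2}$ for large $k$. If $\mathrm{VC}(\mathcal H)\le mk/40$, Sauer's lemma would give
$$|\mathcal H|\le(40e\,2^{16k}/k)^{mk/40}\le2^{0.4mk^2}.$$
Thus $\mathrm{VC}(\mathcal H)>mk/40=\Omega(d\log(2n/d))$. ∎

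## 4. Local Minima in Dimension Three

Theorem 4 needs $d$ to grow with $n$, so it leaves room for a bound that depends on $d$ alone. The main theorem excludes such a bound, even for a far weaker goal than exact teaching.

THEOREM 5. *For all integers $k\ge2$, $b\ge1$ and all $0<\eta<1$ there is a class $\mathcal C$ over a finite set $X$, with $X\in\mathcal C$ and $\mathrm{VC}(\mathcal C)\le3$, that has the following property. For every class $\mathcal H$ over $X$ with $X\in\mathcal H$ and $\mathrm{VC}(\mathcal H)<k$ there are $h\in\mathcal H$ and $c\in\mathcal C$ such that*
$$h\text{ is }b\text{-stuck for }c\qquad\text{and}\qquad|h\triangle c|\ge(1-\eta)|X|.$$
*In particular, $\Gamma(3,n)\to\infty$ as $n\to\infty$.*

The idea is to start with the hypothesis $X$ and use sparse targets. The hypothesis must shed instances, but those of the current target stay behind as a residue. We then switch to a target with a fresh sparse part in $X$ and another inside each earlier residue. Wherever the hypothesis sheds instances next, a new residue appears.

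The residues form a tree, which eventually contains $k$ siblings or a chain of length $k$. Either configuration yields a shattered set. We first construct the targets and bound their VC dimension, and then carry out this argument.

**Schedules and constants.** Let $W$ be the set of nonempty words of length at most $k$ over $\{1,\dots,k\}$, and let $N=|W|$. With the empty word $v_0$ as root, these words form an ordered tree. A word is *terminal* if it has length $k$ or ends in the letter $k$.

A *schedule* is a sequence $v_1,\dots,v_t$ of distinct words of $W$ in which every word is preceded by its parent (unless that is the root) and by its earlier siblings. Only the last word may be terminal, in which case the schedule is *complete*.

An incomplete schedule of length $t-1$ has exactly $t$ extensions by one word: for $0\le i<t$ one may append the first unused child of $v_i$, denoted by $\mathrm{next}(i)$. Hence there are at most $N!$ complete schedules. Put
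$$\alpha=\frac1{2\,N!},\qquad\lambda=\frac{\eta}{2^{k+6}N}.$$

Let $\delta_{v_0}=1$. For $v\in W$ choose $\delta_v>0$ and a positive integer $Q_v$, and put $\rho_v=\delta_v/Q_v$, such that:

- (P1) $\delta_w\le\lambda\delta_v$ if $w$ is a child of $v$, including the case $v=v_0$.
- (P2) $\delta_w\le\lambda\rho_v$ if $w$ is a later sibling of $v$.
- (P3) $1/Q_v<(\alpha/k)\prod_w(\rho_w/2)$, where $w$ ranges over the proper descendants of $v$.

To do so, traverse the tree depth first, choosing $\delta_v$ on entering $v$ and $Q_v$ on leaving it. Finally choose
$$0<\varepsilon<\frac\alpha k\prod_{w\in W}\frac{\rho_w}2,\qquad s=\lceil2/\varepsilon^3\rceil,\qquad\kappa=\frac{\alpha}{2N^5s^2}.$$
In particular $\varepsilon<\rho_v/8\le\delta_v/8$ for all $v\in W$.

**The targets.** The instance space is $X=\Omega_1\times\dots\times\Omega_N$, where $\Omega_t=\{1,\dots,M_t\}\times\mathbb F_{q_t}$. A *$t$-cell* is the set of instances with prescribed first $t$ coordinates. We write $(\xi;j,z)$ for the $t$-cell inside the $(t-1)$-cell $\xi$ whose $t$-th coordinate is $(j,z)$.

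We define $M_t$, $q_t$ and the *lessons* of round $t$ by recursion. Everything defined in round $t$ refers only to the first $t$ coordinates.

A *history* of length $t$ is a schedule $v_1,\dots,v_t$ together with lessons $T_1,\dots,T_t$, each belonging to the history that precedes it. It determines probability measures $\mu_0,\dots,\mu_t$ on $X$. The measure $\mu_0$ is uniform, and $\mu_i$ is uniform within each $i$-cell.

Consider a history of length $t-1$ with an incomplete schedule. A *draw* for it is a family of $(t-1)$-cells $\xi_{i,l}$, for $0\le i<t$ and $1\le l\le s$, with $\mu_i(\xi_{i,l})>0$. Let $K_t\ge1$ bound the number of pairs of such a history and a draw. Choose

- an integer $M_t\ge\max\{4K_t/(\kappa\varepsilon^3),\,b/\varepsilon\}$,
- a prime $q_t$ and an injection $\iota$ of the pairs $(\xi,j)$ into $\mathbb F_{q_t}$, where $\xi$ is a $(t-1)$-cell and $1\le j\le M_t$,
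- pairwise disjoint sets of $\lfloor\kappa q_t/K_t\rfloor\ge\kappa q_t/(2K_t)$ *slopes* in $\mathbb F_{q_t}$, one set for each pair of a history and a draw.

A lesson $T$ is given by such a pair, one of its slopes $a$, and an intercept $a_0\in\mathbb F_{q_t}$. As a concept it is the union of its *parts*
$$V_i=\bigcup_{l\le s}\ \bigcup_{j\le M_t}\bigl(\xi_{i,l};\,j,\ a\,\iota(\xi_{i,l},j)+a_0\bigr),\qquad0\le i<t.$$

Let $\mu_i^T$ be the measure that chooses $l$ and $j$ uniformly and then a uniform instance of the displayed cell. If the history is extended by $T_t=T$ and $v_t=\mathrm{next}(i)$, we put $\mu_t=\mu_i^T$. The support $V_i$ of this measure lies in $T$ and in the support of $\mu_i$.

A *random lesson* for a history draws the cells $\xi_{i,l}$ independently according to $\mu_i$, and then chooses the slope and the intercept uniformly.

FACT 6. *For every history and every round $t$:*

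(a) *Two different lessons of round $t$, for the same or different histories, share at most one $t$-cell.*

(b) *For $i<t$, every lesson of round $t$ and every set of at most $b$ instances has $\mu_i$-measure at most $\varepsilon$.*

(c) *For $A\subseteq X$ and $i<t$, a random lesson satisfies $\mu_i^T(A)<\mu_i(A)-\varepsilon$ with probability at most $\varepsilon$.*

*Proof.* (a) Different lessons use different lines, and $\iota$ is injective.

(b) A lesson contains at most one $z$ for each $(\xi,j)$, so its measure is at most $1/q_t\le\varepsilon$. A single instance has measure at most $1/M_t\le\varepsilon/b$.

(c) Let $\psi(\xi)$ be the fraction of the cell $\xi$ that lies in $A$, and let $\bar\psi$ be the average of $\psi(\xi_{i,l})$ over $l$. It has mean $\mu_i(A)$ and variance at most $1/(4s)$. So it deviates from its mean by more than $\varepsilon/2$ with probability at most $\varepsilon/2$.

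Now fix the draw. If the slope were uniform in $\mathbb F_{q_t}$, the values of the line at different arguments would be uniform and pairwise independent, as in two-point sampling [8]. For each $l$, the average fraction of $A$ in the $M_t$ selected cells would have mean $\psi(\xi_{i,l})$ and variance at most $1/(4M_t)$. By convexity, $(\mu_i^T(A)-\bar\psi)^2$ would have mean at most $1/(4M_t)$.

Restricting the slope multiplies this bound by at most $2K_t/\kappa$. Hence $|\mu_i^T(A)-\bar\psi|>\varepsilon/2$ has probability at most $2K_t/(\kappa M_t\varepsilon^2)\le\varepsilon/2$. ∎

Let $T$ be a lesson of round $t$ and let $1\le r<t$. If $v_r$ is a prefix of $v_i$ (possibly $v_r=v_i$), then $V_i\subseteq T_r$. We call $T$ *clean* if for every such $r$:

- (C1) $V_i\cap T_r=\emptyset$ whenever $v_r$ is not a prefix of $v_i$.
- (C2) For every lesson $T'\ne T_r$ of round $r$, of any history, $T\cap T'$ lies in a single $r$-cell.

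The class $\mathcal C$ consists of $X$ and all clean lessons.

FACT 7. *On no set of four instances does $\mathcal C$ have all four traces of size three. Hence $\mathrm{VC}(\mathcal C)\le3$.*

*Proof.* Suppose four clean lessons have these traces. Let $T$ be one of them whose round $t$ is largest, and let $\{y_1,y_2,y_3\}$ be its trace.

The parts of $T$ are disjoint. Indeed, for $i<r$ we have $V_r\subseteq T_r$, while $V_i\cap T_r=\emptyset$ by (C1). Consider two families of subsets of $T$:

- the intersections of $T$ with a cell of any level,
- the sets $\bigcup\{V_i\mid v_r\text{ is a prefix of }v_i\}$ for $1\le r<t$.

Within each family, any two sets are nested or disjoint.

Let $T'$ be one of the other three lessons, of round $r\le t$. If $T'$ occurs in the history of $T$, then $T\cap T'$ belongs to the second family by (C1). Otherwise it lies in one $r$-cell, by (C2) or Fact 6(a). That cell is contained in $T'$, so $T\cap T'$ belongs to the first family.

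Thus two of the three intersections belong to the same family. Their traces are different two-element subsets of $\{y_1,y_2,y_3\}$, so they are neither nested nor disjoint. This is a contradiction. ∎

For a complete schedule $\sigma$, the *experiment for $\sigma$* draws random lessons one after another, always extending the history by the next word of $\sigma$.

FACT 8. *In the experiment for $\sigma$, some lesson is not clean with probability at most $\alpha$.*

*Proof.* Fix $r$ and condition on $T_1,\dots,T_r$. Consider the cells drawn after round $r$ from one of $\mu_0,\dots,\mu_r$. There are at most $N^2s$ of them, and they are independent. Call the $r$-cells containing them *primary*, and call these *free* if the measure was $\mu_i$ with $i<r$. Primary cells drawn from $\mu_r$ lie in $T_r$.

A cell drawn from $\mu_i$ with $i>r$ lies in a cell that was drawn in round $i$ from the measure of the parent of $v_i$. By induction, every cell drawn after round $r$ from any $\mu_i$ lies in a primary cell. That primary cell is free unless $v_r$ is a prefix of $v_i$.

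In a free cell $(\xi;j,z)$, the value $z$ is uniform given $\xi$ and $j$. So the cell lies in $T_r$ with probability at most $1/q_r\le\kappa$.

Now also fix another primary cell $(\xi';j',z')$. If $(\xi,j)=(\xi',j')$, the two cannot be distinct cells of one lesson. Otherwise the line through $(\iota(\xi,j),z)$ and $(\iota(\xi',j'),z')$ has a uniform slope. At most $\kappa q_r$ slopes are in use. So the two cells lie in a common lesson of round $r$ with probability at most $\kappa$.

Except with probability $2N^4s^2\kappa$, none of these coincidences occurs. Then (C1) holds for $r$ in all later rounds. If a lesson $T'$ of round $r$ meets a later lesson of the experiment in two $r$-cells, both are primary and neither is free. Both then lie in $T_r$, so $T'=T_r$ by Fact 6(a). This is (C2).

Summing over $r$ gives $2N^5s^2\kappa=\alpha$. ∎

The last tool combines $k$ separate choices into a shattered set. Its averaging argument is in the spirit of Erdős's theorem on boxes in dense hypergraphs [9].

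FACT 9. *Let $\omega=(\omega_1,\dots,\omega_m)$ be a random sequence with finitely many outcomes. Let $\mathcal G$ be an event of probability at least $\alpha$, and let a set $h(\omega)\subseteq X$ be given for each $\omega\in\mathcal G$. Fix positions $t_1<\dots<t_k$, probability measures $\pi_1,\dots,\pi_k$ on $X$, and positive numbers $\beta_j,\gamma_j$ with*
$$\beta_j<\frac\alpha k\prod_{l>j}\gamma_l.$$
*Assume the following for every $j$ and every prefix $p$ of length $t_j-1$.*

> *Let $A$ be a set of values of $\omega_{t_j}$ with $\Pr[A\mid p]>\beta_j$. For each $a\in A$ let $F(a)$ be a nonempty set of at most $2^k$ outcomes in $\mathcal G$ that begin with $(p,a)$. Call $y$* separated *if for some $a,a'\in A$ it lies in $h(\omega)$ for all $\omega\in F(a)$ and for no $\omega\in F(a')$. Then the separated instances have $\pi_j$-measure at least $\gamma_j$.*

*Then the sets $h(\omega)$ shatter $k$ instances.*

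*Proof.* For a prefix $p$ let $j$ be least with $t_j>|p|$, or $j=k+1$ if there is none. Let $Z(p)$ be the set of tuples $(y_j,\dots,y_k)$ on which the sets $h(\omega)$, with $\omega\in\mathcal G$ extending $p$, realize all patterns. The empty tuple qualifies if such an $\omega$ exists.

Let $f_t$ be the expected measure of $Z(\omega_1,\dots,\omega_t)$ under $\pi_j\times\dots\times\pi_k$. Then $f_m\ge\alpha$. If $t$ is not among $t_1,\dots,t_k$, then $f_{t-1}\ge f_t$, because $Z(p)\supseteq Z(p,a)$.

Let $t=t_j$. Fix $p$ of length $t-1$ and $y'=(y_{j+1},\dots,y_k)$, and put $A=\{a\mid y'\in Z(p,a)\}$. For $a\in A$ let $F(a)$ contain one outcome for each pattern on $y'$. Every separated $y$ satisfies $(y,y')\in Z(p)$. So the measure of the $y$ with $(y,y')\in Z(p)$ is at least $\gamma_j(\Pr[A\mid p]-\beta_j)$, a bound that is trivial if $\Pr[A\mid p]\le\beta_j$.

Averaging over $p$ and $y'$ gives $f_{t-1}\ge\gamma_j(f_t-\beta_j)$. Therefore
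$$f_0\ge\alpha\prod_l\gamma_l-\sum_j\beta_j\prod_{l\le j}\gamma_l>0.$$
So all patterns are realized on some $k$-tuple, whose entries are then distinct. ∎

*Proof of Theorem 5.* Let $X\in\mathcal H$. Suppose that for all $h\in\mathcal H$ and $c\in\mathcal C$ with $|h\triangle c|\ge(1-\eta)|X|$ there is a $b$-step from $h$ toward $c$, and fix one. We show that $\mathrm{VC}(\mathcal H)\ge k$.

For $v\in W$ choose $u_v\in\{Q_v+1,\dots,2Q_v\}$ uniformly and independently. Define the *threshold* $\theta_v=u_v\rho_v$, which lies in $(\delta_v,2\delta_v]$. Start with $h_0=X$ and the empty history, and play rounds until the schedule is complete. Round $t$ is as follows.

1. Draw a random lesson $T_t$. Abort if it is not clean.
2. Take the fixed steps from $h_{t-1}$ toward $T_t$. Stop at the first $h$ with $\mu_i(h_{t-1}\setminus h)\ge\theta_{\mathrm{next}(i)}$ for some $i<t$.
3. Put $h_t=h$, and put $v_t=\mathrm{next}(i)$ for the least such $i$.

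Steps toward $T_t$ add only instances of $T_t$. By Fact 6(b), every $h$ met in round $t$, including $h_t$, satisfies for all $i<t$
$$\mu_i(h_{t-1}\setminus h)\le\theta_{\mathrm{next}(i)}+\varepsilon,\qquad\mu_i(h_{t-1}\triangle h)\le3\delta_{\mathrm{next}(i)}. \tag{2}$$
For $i=0$, summing over the rounds gives $\mu_0(h\triangle T_t)\ge1-3N\lambda-\varepsilon\ge1-\eta$. So the next step is always available. Since each step reduces the error, every round ends.

Let $h^*$ be the final hypothesis, and let $v=v_t$ have parent $v_i$. After round $t$, the word $\mathrm{next}(i)$ is a later sibling of $v$, and $\mathrm{next}(t)$ is a child of $v$. By (2), (P1), (P2) and $3N\lambda\le2^{-k-4}$,
$$\mu_i(h_t\triangle h^*)\le2^{-k-4}\rho_v,\qquad\mu_t(h_t\triangle h^*)\le2^{-k-4}\delta_v. \tag{3}$$

To bound the probability of aborting, assign to each incomplete schedule $\tau$ a complete extension $\sigma$. Aborting directly after $\tau$ is at most as likely as the event that lesson $|\tau|+1$ is the first one that is not clean in the experiment for $\sigma$. For fixed $\sigma$ these events are disjoint. By Fact 8 we abort with probability at most $N!\,\alpha=1/2$. Hence some complete schedule $\sigma$ is produced with probability at least $\alpha$.

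From now on we work in the experiment for $\sigma$, with the $u_v$ independent of the lessons. Let $\mathcal G$ be the event that all lessons are clean and that playing the rounds with these lessons and thresholds produces $\sigma$. Then $\Pr[\mathcal G]\ge\alpha$.

We apply Fact 9 to the final hypotheses $h^*(\omega)$. Since $\sigma$ ends in a terminal word, one of two cases occurs.

*Case 1. The schedule contains $k$ children $v_{t_1},\dots,v_{t_k}$ of one word $v_i$.*

Fix all thresholds and all lessons before round $t_1$ so that $\mathcal G$ still has probability at least $\alpha$. This fixes $\mu_i$. Let $\omega$ be the sequence of lessons, and put
$$\pi_j=\mu_i,\qquad\beta_j=\varepsilon,\qquad\gamma_j=\rho_{v_{t_j}}/2.$$
The choice of $\varepsilon$ gives the numerical condition of Fact 9.

Let $t=t_j$ and $v=v_t$, and let $p$, $A$, $F$ be as in Fact 9. The prefix determines $h_{t-1}$, and the next lesson determines $h_t$. Fix $T'\in A$. Let $E$ consist of the instances of $h_{t-1}$ that lie in no $h^*(\omega)$ with $\omega\in F(T')$. Round $t$ removes $\mu_i$-measure at least $\delta_v$, so (3) gives $\mu_i(E)\ge15\delta_v/16$.

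Let $B$ be the set of instances in $E$ that are not separated, and take any $T\in A$. Steps toward $T$ remove no instance of $T$. So if $T$ is played in round $t$, then $B\cap T\subseteq h_t$. Each instance of $B$ is missing from some $h^*(\omega)$ with $\omega\in F(T)$, since otherwise it would be separated. As $\mu_t=\mu_i^T$ is supported in $T$, (3) gives
$$\mu_i^T(B)\le\delta_v/16\qquad\text{for all }T\in A.$$

Since $\Pr[A\mid p]>\varepsilon$, Fact 6(c) yields $\mu_i(B)\le\delta_v/16+\varepsilon$. Thus the separated instances have measure at least $3\delta_v/4\ge\gamma_j$.

*Case 2. The schedule contains words $v_{t_1},\dots,v_{t_k}$ such that $v_{t_j}$ is a child of $v_{t_{j-1}}$, where $t_0=0$.*

Fix all lessons, and the thresholds of all other words, so that $\mathcal G$ still has probability at least $\alpha$. This fixes all measures. Let $\omega=(u_{v_{t_1}},\dots,u_{v_{t_k}})$, use all $k$ of its positions, and put
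$$\pi_j=\mu_{t_{j-1}},\qquad\beta_j=1/Q_{v_{t_j}},\qquad\gamma_j=\rho_{v_{t_j}}/2.$$
The numerical condition follows from (P3).

Again let $t=t_j$ and $v=v_t$, and let $p$, $A$, $F$ be as in Fact 9. On $\mathcal G$, round $r$ ends exactly when the threshold $\theta_{v_r}$ is first reached. So $h_r$ depends only on $\theta_{v_1},\dots,\theta_{v_r}$. In particular, $p$ determines $h_{t-1}$, and $u_v$ then determines $h_t$.

Since $\Pr[A\mid p]>1/Q_v$, the set $A$ contains values $u<u'$. Let $h_t$ and $h_t'$ be the corresponding hypotheses. By (2) and the stopping rule,
$$\pi_j(h_t\setminus h_t')\ge u'\rho_v-(u\rho_v+\varepsilon)\ge7\rho_v/8.$$
Discard the instances on which the final hypothesis differs from that of round $t$ for some outcome in $F(u)\cup F(u')$. By (3) they have measure at most $\rho_v/8$. The remaining instances of $h_t\setminus h_t'$ are separated, and their measure is at least $\gamma_j$.

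In both cases Fact 9 shows that $\mathcal H$ shatters $k$ instances. Together with Fact 7 this proves the first assertion. The statement about $\Gamma$ follows by taking $b=1$. ∎

## 5. Teaching Infinite Classes

Say that teaching from everywhere succeeds *without regress* if, for each initial hypothesis and each target, at least one learner reaches the target without ever misclassifying an instance that it classified correctly before. For 1-local relations this is automatic, because a lazy learner behaves in this way.

THEOREM 10. *There is a countable class $\mathcal C_\infty$ of finite languages with $\mathrm{VC}(\mathcal C_\infty)\le3$ that has the following property. Let $(R,\nu)$ represent $\mathcal H\supseteq\mathcal C_\infty$, where $\nu$ is $b$-local for some $b$. If $\mathcal C_\infty$ is teachable from everywhere without regress, even with feedback, then $\mathrm{VC}(\mathcal H)=\infty$.*

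*Proof.* For each $k\ge2$ take the class of Theorem 5 with step size $k$ and $\eta=1/2$. Place these classes on disjoint finite sets $X_k$ of strings, leaving infinitely many strings unused. Let $\mathcal C_\infty$ be their union. A shattered set lies in one concept and hence in one $X_k$. So Fact 7 gives $\mathrm{VC}(\mathcal C_\infty)\le3$.

By assumption, a finite sequence of $b$-steps leads from every $h\in\mathcal H$ to every $c\in\mathcal C_\infty$. For $k\ge b$, the traces of $\mathcal H$ on $X_k$ therefore include no hypothesis that is $k$-stuck for a concept of the $k$-th class. They include $X_k$, so their VC dimension is at least $k$ by Theorem 5. ∎

The condition on regress cannot be dropped. The following fact applies to $\mathcal C_\infty$.

FACT 11. *Let $\mathcal C=\{c_1,c_2,\dots\}$ be a class of finite languages with $\mathrm{VC}(\mathcal C)\le d$, where $d\ge1$. Assume that infinitely many strings lie in no concept. Then $\mathcal C$ is teachable from everywhere, finitely and without feedback, for a 3-local relation on a hypothesis space of VC dimension $O(d)$.*

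*Proof.* Order the strings. For $i,j\ge1$ and $x\in\bigcup\mathcal C$, let $y_1<\dots<y_p$ be the strings on which $c_i\triangle\{x\}$ and $c_j$ differ. We use the following representations.

| Representation | Concept | Successors |
|---|---|---|
| $[i]$ | $c_i$ | $[i,x,1]$ for all $x$ |
| $[i,x,j]$ | $c_i\triangle\{x\}$ and a marker | $[i,x,j+1]$ and $[i,x,j,0]$ |
| $[i,x,j,l]$, $0\le l\le p$ | $c_i\triangle\{x\}\triangle\{y_1,\dots,y_l\}$ and a marker | $[i,x,j,l+1]$, or $[j]$ if $l=p$ |

A marker is a string outside $\bigcup\mathcal C$, and each marked representation has its own. The successor relation is 3-local. Every hypothesis is described by two concepts, a cut in the order, and at most two further strings. So there are at most $(m+1)^3\Phi_d(m)^2$ traces on $m$ strings, and the VC dimension is $O(d)$.

At a marked representation the teacher can force any successor that is consistent with the examples so far. It first gives the marker of the other successor, if there is one, as a negative example. This causes no mind change. It then gives the current marker as a negative example, which leaves exactly one consistent neighbor.

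If the initial representation is marked, the teacher first forces a path to an unmarked one $[i']$. From $[i,x,j]$ it chooses an $i'>i$, and from $[i,x,j,l]$ it arrives at $i'=j$. All markers used so far belong to representations whose first index differs from $i'$, or to representations $[i',x,i',l]$.

If $c_{i'}$ is not the target $c_{j'}$, the teacher presents some $x'\in c_{i'}\triangle c_{j'}$. The only consistent neighbor is $[i',x',1]$. The teacher then forces the path
$$[i',x',1],\ \dots,\ [i',x',j'],\ [i',x',j',0],\ \dots,\ [j'].$$
These hypotheses are all correct on $x'$. Since $j'\ne i'$, none of their markers is presented before the learner arrives there. ∎

Thus, under bounded mind changes and finite VC dimension, $\mathcal C_\infty$ can be taught from everywhere only to learners that sometimes introduce new errors. This is a counterpart, for single instances, of the necessity of unlearning in inductive inference [3].

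## 6. Comparison with Embeddings

A class over a finite set is *shortest-path closed* if it is gradual for itself. Extremal classes, and in particular maximum classes, have this property (see [7]). Every shortest-path closed superclass of $\mathcal C$ is gradual for $\mathcal C$, so our lower bounds apply to all these embeddings. As a by-product, Theorem 5 gives a negative answer to Open Question 1 of [5], which asks whether every class embeds into an extremal class of dimension bounded by a function of its own.

Theorem 5 assumes much less than such an embedding. The added hypotheses are never targets. The class $\mathcal H$ need not contain any target other than $X$, and nothing is required of hypotheses whose error is below $1-\eta$.

There is one conflict with the literature. Rubinstein and Rubinstein [13] state that every intersection-closed class of VC dimension $d$ has a shortest-path closed superclass of VC dimension at most $11d$. The intersection closure of our class has VC dimension at most 3. Indeed, if an intersection of concepts has a trace of size three on four instances, then one of these concepts has the same trace, and Fact 7 applies. Theorem 5 therefore contradicts their statement.

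The failure of their construction can be seen directly. For all concepts $w\subseteq v$, it adds the path that deletes the elements of $v\setminus w$ in increasing order. Applied to $\{\emptyset,12,1234\}$, it gives
$$\{\emptyset,\ 2,\ 4,\ 12,\ 34,\ 124,\ 234,\ 1234\}.$$
This class is not intersection-closed, since $124\cap234=24$ is missing. It is not shortest-path closed either, since it contains nothing strictly between $2$ and $234$.

## 7. Conclusion and Further Research

When a mind change affects one instance, teachability from every initial hypothesis has a price in VC dimension. The price is at most a factor of order $\log(2n/d)$, and this factor is needed in the worst case for $d\ge300\log\log n$. It is unbounded already for $d=3$, and feedback does not reduce it.

We have not determined the growth of $\Gamma(d,n)$ for smaller $d$. The instance spaces in Theorem 5 are very large, so the resulting lower bound on $\Gamma(3,n)$ is far below the upper bound $O(\log n)$. We also do not know whether $\Gamma(2,n)$ is bounded.

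Finally, there is room between Theorem 10 and Fact 11. A mind change on three instances may correct two of them and spoil one, so that the total error still decreases. We leave open whether local minima with respect to such moves can always be removed in a dimension that depends on $d$ alone.
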